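\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,lined,noend]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\app}{\mathit{app}}
\newcommand{\Pos}{\mathit{Pos}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Res}{\operatorname{Res}}

\title{The Order of Robustness in Predicate Logical\\ Theories of Real-Valued Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Satisfiability of a first-order formula with variables for smooth real-valued functions can be detected algorithmically if some solution survives all perturbations that are small up to their $k$-th derivatives. This paper determines how large $k$ has to be, and how hard it is to check this condition, for formulas with bounded scalar quantifiers and without transcendental function symbols. Every quantifier can double the necessary order: with $n$ quantifiers and a single occurrence of a unary function variable, not differentiated, the worst case is $\Theta(2^n)$. For a general formula of length $\ell$, order $10\ell^3 2^n$ suffices whenever some order does. The base $2$ is also a sharp threshold for computability. For rational $c\geq 1$, robust satisfiability of order $\lfloor 10\ell^3c^n\rfloor$ is equivalent to true second-order arithmetic if $c<2$, and to the halting problem if $c\geq 2$. For every fixed order, it is equivalent to true second-order arithmetic.
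\end{abstract}

\section{Introduction}

Robustness assumptions are a standard way of obtaining algorithms for undecidable problems over the real numbers. Ratschan~\cite{Ratschan} carried this approach over to a first-order language with variables ranging over smooth functions. His algorithm enumerates polynomials. It terminates whenever the input formula has a solution that remains a solution under all perturbations that are small in the $C^k$-norm on a compact set. This holds for every $k$, and the larger $k$ is, the more formulas are covered. But the result does not tell us which $k$ a given formula needs. Moreover, the question of how to check a formula for robustness is left open~\cite[Section~5.4]{Ratschan}.

This paper answers both questions for formulas that have only bounded scalar quantifiers and no transcendental function symbols. Writing $n$ for the number of quantifiers and $\ell$ for the length of a formula, the contributions are the following:
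\begin{itemize}
\item We construct, for every $n\geq 12$, a formula that is robustly satisfiable of order $2^{n-11}-1$ and of no smaller order. It mentions one unary function, once, and contains no derivative. For every $c<2$, formulas of length $O(n)$ can already need order at least $c^n$.
\item We prove that this is optimal up to a constant factor. For formulas of this kind, order $10\cdot 2^n$ suffices whenever some order does. In general, order $10\ell^32^n$ suffices.
\item We prove that checking robust satisfiability is many-one equivalent to true second-order arithmetic for every fixed order, and for every computable order that is at most $\mathrm{poly}(\ell)\,c^n$ with $c<2$. From order $10\ell^32^n$ on, the problem is equivalent to the halting problem, and we give a semi-decision procedure.
\end{itemize}
So robustness of a prescribed low order has no sound and complete proof calculus, whereas robustness of \emph{some} order always has a finite certificate. The results concern computability only. In fact, the degree of the polynomials needed for such a certificate has no computable bound.

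Section~\ref{sec:related} reviews related work, and Section~\ref{sec:lang} fixes the language. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and the upper bound on the order. Section~\ref{sec:check} uses both to classify the problem of checking robustness. Section~\ref{sec:disc} discusses consequences and the role of our assumptions, and Section~\ref{sec:concl} concludes.

\section{Related Work}
\label{sec:related}

For formulas whose variables range over real numbers, robustness and $\delta$-decidability are well studied~\cite{Rat02,GAC,FRZ,PQ}. Franek and Kr\v{c}\'al~\cite{FK} show that it is undecidable whether a system of equations keeps a solution under all continuous perturbations of a given size. In these works, the functions are given and perturbations are measured by their values, so the question of the order does not arise.

Unknown functions are well known to cause undecidability, since they allow one to encode the integers (see~\cite{DL} for differential equations, and~\cite{Jov} for a recent example from SMT). We use such encodings in Section~\ref{sec:check}. The additional point is to determine the norms in which they can be hidden in arbitrarily small perturbations.

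The results closest to our upper bound come from model theory. Grigoriev~\cite{Grigoriev} proves that the real field, expanded by a generic smooth function and its derivatives on a cube, is model complete and o-minimal. Le Gal~\cite{LeGal} gives an explicit generic condition for o-minimality, and Miller~\cite{Miller} obtains decidable theories from generic families of quasianalytic functions. Over the complex numbers, Koiran~\cite{Koiran} studies the theory of generic polynomials of high degree. These theorems describe individual generic functions. We need to control all functions in a $C^k$-ball, including those that define the integers, and we need an explicit $k$. We are not aware of earlier bounds on this $k$, or of an earlier classification of the problem of checking robustness in this language.

Several of our tools are classical. Sharing a subformula by means of universal quantifiers is familiar from the work of Fischer and Rabin~\cite{FR} and of Davenport and Heintz~\cite{DH}. Those constructions spend several quantifiers per doubling, whereas we can afford only one. The upper bound combines Lazard's cylindrical algebraic decomposition, as validated by McCallum, Parusi\'nski and Paunescu~\cite{MPP}, with a quantitative form of the Malgrange--Mather division theorem~\cite{Mather}, the linearity of the fibers of a gradient map~\cite{HN}, and resolution of singularities~\cite{BM}.

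\section{Syntax, Semantics, and Robustness}
\label{sec:lang}

We use the function-algebraic language of~\cite{Ratschan}. Scalar variables range over $\RR$, and function variables of arity $e\geq1$ range over the smooth functions $\RR^e\to\RR$. Terms are built from scalar variables and rational constants using $+$, $\times$, and \emph{app-terms}
\begin{equation}
\label{eq:app}
\app(\partial_{i_1}\cdots\partial_{i_s}X,t_1,\dots,t_e),
\end{equation}
which denote the value of a partial derivative of $X$ at $(t_1,\dots,t_e)$. App-terms may be nested. We abbreviate $\app(X,t)$ to $X(t)$. Formulas are built from equalities and inequalities using $\neg,\wedge,\vee,\Rightarrow$ and quantifiers on scalar variables. A formula is \emph{bounded} iff all its quantifiers range over non-empty closed intervals with rational endpoints. Its \emph{length} is the number of its symbols, where a variable or constant counts as one symbol.

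For a tuple $X$ of smooth functions and $T>0$, let $\|X\|_k$ be the largest absolute value that a derivative of order at most $k$ of a component of $X$ takes on the cube $[-T,T]^e$ of the respective dimension. We omit $T$ from the notation.

\begin{definition}
A formula $\phi$ is \emph{robustly satisfiable of order $k$} iff there are values for its free scalar variables, a tuple $X_0$ of values for its function variables, and $T,\varepsilon>0$ such that every smooth tuple $X$ with $\|X-X_0\|_k<\varepsilon$ satisfies $\phi$. It is \emph{robustly satisfiable} iff this holds for some $k$. The least such $k$ is the \emph{order} of $\phi$.
\end{definition}

This is semantic robust satisfiability with respect to the metric $d^=\times d^k_K$ of~\cite{Ratschan}, for some domain of interest $K$.\footnote{We read the infimum printed in the definition of the norm in~\cite{Ratschan} as a supremum.} Free scalar variables are never perturbed, and we treat them as real constants.

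\section{Lower Bound}
\label{sec:lower}

Quantifiers can refer to derivatives that a formula does not mention. For example:
\begin{itemize}
\item $\forall u,v\in[0,1]\;.\;u<v\Rightarrow X(u)<X(v)$ has order $1$.
\item $\forall u,v\in[0,1]\;.\;u<v\Rightarrow 2X(\frac12(u+v))<X(u)+X(v)$ has order $2$.
\end{itemize}
In this section, we take this effect as far as possible. We call a formula \emph{simple} iff it is bounded and has exactly one occurrence of an app-term, which is of the form $X(t)$.

\begin{theorem}
\label{thm:lower}
Let $b$ and $h$ be positive integers such that $b$ divides $h$. There is a simple formula with $(1+3/b)h+8$ quantifiers whose order is exactly $2^h-1$. Its length is at most $C_bh$, where $C_b$ depends only on $b$.
\end{theorem}

Choosing either $b=h$, or a large constant for $b$, we get:

\begin{corollary}
\label{cor:lower}
For every $n\geq12$, there is a simple formula with $n$ quantifiers and order $2^{n-11}-1$. For every $c\in[1,2)$, there are, for infinitely many $n$, robustly satisfiable simple formulas with $n$ quantifiers, length $O(n)$, and order at least $c^n$.
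\end{corollary}

The formula will test the sign of a divided difference with $2^h$ nodes.

\subsection{Averaging with One Quantifier per Doubling}

\begin{lemma}
\label{lem:game}
Let $\lambda_\sigma\in\RR$ for $\sigma\in\{-1,1\}^h$. The average of the $\lambda_\sigma$ is non-negative iff
\[
\exists u_0\,\forall u_1\,\exists u_2\cdots u_h\;.\;
\lambda_{(\sgn u_1,\dots,\sgn u_h)}\geq\sum_{i=1}^h\sgn(u_i)\Bigl(u_{i-1}-\frac1{u_{i-1}}\Bigr),
\]
where the quantifiers alternate and range over $\RR\setminus\{0\}$.
\end{lemma}

\begin{proof}
For real numbers $a_{-1},a_1,y$, the inequality $(a_{-1}+a_1)/2\geq y$ is equivalent to each of
\[
\exists s\,\forall\sigma\in\{-1,1\}\;.\;a_\sigma\geq y+\sigma s
\qquad\text{and}\qquad
\forall s\,\exists\sigma\in\{-1,1\}\;.\;a_\sigma\geq y+\sigma s.
\]
Indeed, the average of the two numbers $a_\sigma-\sigma s$ does not depend on $s$, and they coincide for $s=(a_1-a_{-1})/2$. Apply this $h$ times, using the first form at odd levels and the second at even levels. The result is
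\[
\exists s_1\;\forall\sigma_1\forall s_2\;\exists\sigma_2\exists s_3\cdots\;.\;\lambda_\sigma\geq\textstyle\sum_i\sigma_is_i.
\]
Here $\sigma_i$ and $s_{i+1}$ have the same quantifier. We merge them using the bijection $u\mapsto(\sgn u,u-1/u)$ from $\RR\setminus\{0\}$ to $\{-1,1\}\times\RR$.
\end{proof}

Next we need nodes and weights that are easy to obtain from $\sigma$. Let $q(z)=2z^2-1$, and let $q^i$ be its $i$-th iterate. Given $\sigma$, put $z_0=0$, and let $z_i$ be the solution of $q(z_i)=z_{i-1}$ with sign $\sigma_i$. Then $0<|z_i|<1$ for $i\geq1$. Define
\[
A_h(x,r):=2^{-h}\sum_{\sigma\in\{-1,1\}^h}\frac{X(x+rz_h)}{z_1\cdots z_h}.
\]
The numbers $z_h$ are the $2^h$ distinct zeros of $q^h$, and $(q^h)'(z_h)=4^hz_1\cdots z_h$. Hence $A_h(x,r)$ is a positive multiple of the divided difference of $z\mapsto X(x+rz)$ at these zeros. By the mean value theorem for divided differences,
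\begin{equation}
\label{eq:mean}
A_h(x,r)=c_h\,r^L X^{(L)}(\eta),\qquad L:=2^h-1,
\end{equation}
with a constant $c_h>0$ and some $\eta$ such that $|\eta-x|\leq |r|$.

We will use unbounded quantifiers for variables that do not occur in the argument of $X$. Such a variable can be replaced by $w/(1-w^2)$, where $w$ ranges over $[-1,1]$ and is guarded by $w^2<1$. Denominators are cleared by multiplying with even powers of them. This keeps the number of quantifiers and of app-terms. If the atomic formulas have bounded size, it multiplies the length by a bounded factor.

\begin{lemma}
\label{lem:graph}
If $b$ divides $h$, one can compute a formula $\gamma_h(x,r,y)$ that is equivalent to $A_h(x,r)=y$ and has $(1+3/b)h+5$ quantifiers. For fixed $b$, it has length $O(h)$ and atomic formulas of bounded size. Its only app-term is $X(x+rw)$ with a bounded variable $w$, and it occurs once.
\end{lemma}

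\begin{proof}
We have $A_h(x,r)=y$ iff for all $e\in[-1,1]$, the average of
\[
\lambda_\sigma=e\cdot\Bigl(\frac{X(x+rz_h)}{z_1\cdots z_h}-y\Bigr)
\]
is non-negative. So $\gamma_h$ starts with $\forall e\in[-1,1]$ and the $h+1$ quantifiers of Lemma~\ref{lem:game}. It continues with existential quantifiers on $w_l\in[-1,1]$, $p_l$ and $t_l$, for $l=0,\dots,h/b$. These hold the node, the product and the partial sum after $lb$ levels.

We require $w_0=0$, $p_0=1$, $t_0=0$. For $l\geq1$, let $i$ range over $(l-1)b<i\leq lb$, and let $\hat z_i$ abbreviate the term $q^{lb-i}(w_l)$. We require
\begin{gather*}
q^b(w_l)=w_{l-1},\qquad\bigwedge_i\hat z_iu_i>0,\qquad p_l=p_{l-1}\prod_i\hat z_i,\\
t_l=t_{l-1}+\sum_i\sgn(u_i)(u_{i-1}-1/u_{i-1}).
\end{gather*}
The last condition is written as a distinction of $2^b$ cases. So the size of these conditions depends only on $b$. They have a unique solution, in which $\hat z_i=z_i$. The final conjunct is $e\,(X(x+rw_{h/b})/p_{h/b}-y)\geq t_{h/b}$.
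\end{proof}

\subsection{Formulas of High Order}

Let $\Pos_h(x)$ state that there is an $r_0\in(0,1]$ such that $A_h(x,r)>0$ for all $r\in(0,r_0]$. By~\eqref{eq:mean},
\begin{equation}
\label{eq:pos}
X^{(L)}(x)>0\quad\Longrightarrow\quad\Pos_h(x)\quad\Longrightarrow\quad X^{(L)}(x)\geq0.
\end{equation}
A norm of order less than $L$ does not restrict $X^{(L)}$ on short intervals:

\begin{lemma}
\label{lem:perturb}
Let $X_0,g:\RR\to\RR$ be smooth, $L\geq1$, and $\varepsilon>0$. There are $\delta\in(0,1/2]$ and a smooth $X$ such that $|X^{(i)}-X_0^{(i)}|<\varepsilon$ on $\RR$ for all $i<L$, and $X^{(L)}(z)=g(z/\delta)$ for $|z|\leq2\delta$.
\end{lemma}

\begin{proof}
Let $f_\delta$ be the result of integrating $s\mapsto g(s)-X_0^{(L)}(\delta s)$ from the origin $L$ times. Let $\chi$ be smooth, compactly supported, and equal to $1$ on $[-2,2]$. The derivatives of $\chi f_\delta$ up to order $L$ are bounded uniformly in $\delta\in(0,1]$. So $X(z)=X_0(z)+\delta^L(\chi f_\delta)(z/\delta)$ has the required properties for small $\delta$.
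\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Express $\Pos_h(0)$ using $\gamma_h$ and three further quantifiers, on $r_0$, $r$ and $y$, and make all quantifiers bounded. By~\eqref{eq:pos}, the formula holds for all $X$ with $\|X-z^L\|_L<1$. By~\eqref{eq:pos} and Lemma~\ref{lem:perturb} with $g=-1$, every ball of a norm of order less than $L$ contains a function that violates it.
\end{proof}

\section{Upper Bound}
\label{sec:upper}

Let $\phi$ be a bounded formula with $n$ quantifiers and length $\ell$. We assume that it contains an app-term, since otherwise the order plays no role. Let $d$ be the largest arity of its function variables, and let $m$ be the sum of $e(s+1)$ over all occurrences of app-terms~\eqref{eq:app}. Put
\[
k(\phi):=10\,d\,m\,2^n\leq10\,\ell^3\,2^n.
\]
For simple formulas, $k(\phi)=10\cdot2^n$. Let $V_N$ be the finite-dimensional space of assignments of real polynomials of total degree at most $N$ to the function variables.

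\begin{theorem}
\label{thm:transfer}
Let $\phi$ be bounded, with fixed values for its free scalar variables, and let $N\geq k(\phi)$. There is a non-zero polynomial $F_0$ on $V_N$ with the following property. For every $P_0\in V_N$ with $F_0(P_0)\neq0$, there are $T,\varepsilon>0$ such that $\phi$ has the same truth value for all smooth tuples $X$ with $\|X-P_0\|_{k(\phi)}<\varepsilon$.
\end{theorem}

The order of the norm does not depend on $N$. Therefore:

\begin{corollary}
\label{cor:upper}
For a bounded formula $\phi$, the following are equivalent:
\begin{enumerate}
\item $\phi$ is robustly satisfiable.
\item For some $N\geq k(\phi)$ and some values of the free scalar variables, the set of solutions of $\phi$ in $V_N$ has non-empty interior.
\item $\phi$ is robustly satisfiable of order $k(\phi)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Polynomials are dense with respect to every norm $\|\cdot\|_k$, so 1 implies 2. A non-empty open subset of $V_N$ contains a point where $F_0\neq0$, so 2 implies 3. Clearly, 3 implies 1.
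\end{proof}

Together with Corollary~\ref{cor:lower}, this shows that the largest order of a robustly satisfiable simple formula with $n$ quantifiers is $\Theta(2^n)$.

To see the idea of the proof, consider the maximum $\xi(P)$ of a univariate polynomial $P$ on an interval, attained at a unique, non-degenerate interior point $w$. It does not change if we add a small multiple of $\omega(z)=(z-w)^2$ to $P$. So if we write a smooth function as $R+\omega Y$ with $R$ a polynomial having its maximum at $w$, then $\xi$ takes the same value on all polynomials $R+\omega Q$ with small $Q$. We say that $\xi$ has been frozen. For each quantifier, we will freeze two neighboring sections of a cylindrical algebraic decomposition, and continue with the quotient $Y$. The degree of $\omega$ will only double from one quantifier to the next.

\subsection{Division}

A \emph{shape} is a finite list $(d_\nu)$ of arities between $1$ and $d$. A tuple $Y$ of this shape consists of smooth functions $Y_\nu(z_1,\dots,z_{d_\nu})$ on the cubes $[-T,T]^{d_\nu}$. In the \emph{derived shape}, each $d_\nu$ is repeated $d_\nu$ times. For a univariate polynomial $\omega$ and a tuple $Y'=(Y'_{\nu i})$ of the derived shape, define a tuple of the original shape by
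\[
(\omega*Y')_\nu:=\sum_{i=1}^{d_\nu}\omega(z_i)\,Y'_{\nu i}.
\]
In this section, primes refer to derived shapes, not to derivatives. We write $V_N$ and $V'_N$ for the polynomial tuples of degree at most $N$ of a given shape and its derived shape, and $|\cdot|$ for the Euclidean norm of a coefficient vector. In Subsections 5.1--5.3, $m$ is an arbitrary positive integer. If $\deg\omega\leq m$ and $\deg\eta\leq\tilde m$, then
\begin{equation}
\label{eq:incl}
(\omega\eta)*V'_{N-m-\tilde m}\subseteq\omega*V'_{N-m},
\qquad
\eta*(\omega*V''_{N-m-\tilde m})\subseteq\omega*V'_{N-m}.
\end{equation}
The second inclusion results from exchanging two sums. It also holds for smooth tuples, without the degree bounds.

The following version of the division theorem is proved along the lines of Mather's argument~\cite{Mather}.

\begin{lemma}
\label{lem:div}
Fix a shape, $T$, $m$ and $k$. There is a constant $C$ such that for every tuple $Y$ and every real $\omega\neq0$ of degree at most $m$, there are $R_\omega\in V_{dm}$ and a tuple $Y'_\omega$ with
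\[
Y=R_\omega+\omega*Y'_\omega,\qquad |R_\omega|+|\omega|\,\|Y'_\omega\|_k\leq C\,\|Y\|_{k+dm+d+2}.
\]
For fixed $Y$, the remainder $R_\omega$ can be chosen continuous in $\omega$.
\end{lemma}

\begin{proof}
We may assume $|\omega|=1$. We first divide $f(z)=e^{\mathrm isz}$, where $s\in\RR$. Put $\lambda=1+|s|$ and $I=[-T,T]$. All constants will be independent of $s$ and $\omega$.

Choose $h\in[\frac1{2\lambda},\frac1\lambda]$ that differs by at least $c/\lambda$ from the distance of every root $\zeta_j$ of $\omega$ to $I$. Let $\Gamma$ be the curve of complex numbers at distance $h$ from $I$. On $\Gamma$, we have $|f|\leq e$ and $|\zeta-\zeta_j|\geq c'(1+|\zeta_j|)/\lambda$. The leading coefficient $a$ of $\omega$ satisfies $|a|\prod_j(1+|\zeta_j|)\geq|\omega|=1$. Hence $|\omega(\zeta)|\geq c''\lambda^{-m}$ on $\Gamma$. By Cauchy's formula, $f=r+\omega g$ on $I$, where
\[
r(z)=\frac1{2\pi\mathrm i}\int_\Gamma\frac{f(\zeta)}{\omega(\zeta)}\,\frac{\omega(\zeta)-\omega(z)}{\zeta-z}\,d\zeta,
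\qquad
g(z)=\frac1{2\pi\mathrm i}\int_\Gamma\frac{f(\zeta)\,d\zeta}{\omega(\zeta)(\zeta-z)}.
\]
Here $r$ is a polynomial of degree less than $m$ with $|r|\leq C\lambda^m$, and $\|g\|_j\leq C_j\lambda^{m+1+j}$ for all $j$. The same curve works in a neighborhood of $\omega$, with $c''/2$ for $c''$. So a partition of unity on the sphere $|\omega|=1$ makes $r$ continuous in $\omega$ and keeps bounds of the same form.

For a product of such exponentials $f_i(z_i)$, $i=1,\dots,d_\nu$, we use
\[
f_1\cdots f_{d_\nu}=r_1\cdots r_{d_\nu}+\sum_i\omega(z_i)\,r_1\cdots r_{i-1}\,g_i\,f_{i+1}\cdots f_{d_\nu}.
\]
With $\lambda=1+\max_i|s_i|$, the remainder has norm $O(\lambda^{dm})$, and the quotients have $C^j$-norm $O(\lambda^{dm+1+j})$.

Finally, extend each $Y_\nu$ to a smooth $4T$-periodic function by an operator that is bounded in every $C^j$-norm (apply~\cite{Seeley} to each coordinate and cut off). The Fourier coefficients are $O(\|Y\|_j\lambda^{-j})$ for every $j$, and the sum of $\lambda^{-d-1}$ over all frequencies is finite. So we can divide term by term. The resulting series converge in every $C^j$-norm, uniformly in $\omega$, and satisfy the stated bound. Taking real parts finishes the proof.
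\end{proof}

\subsection{Ruled Polynomials}

\begin{definition}
A real polynomial $F(Q,x)$ on $V_N\times\RR^j$ is \emph{$m$-ruled} iff for each of its complex zeros $(Q,x)$ there is a complex polynomial $\omega\neq0$ of degree at most $m$ such that $F(Q+\omega*Q',x)=0$ for all $Q'$ in the complexification of $V'_{N-m}$.
\end{definition}

We call such an $\omega$ a \emph{witness} for the zero. Since witnesses can be normalized, the set of zeros that have one is closed. So it suffices to check a dense set of zeros.

\begin{lemma}
\label{lem:ruled}
\begin{enumerate}
\item Being $m$-ruled is preserved by products, by passing to a divisor of a non-zero polynomial, by substituting a constant for some $x_i$, and by substituting $R+\eta*Q'$ for $Q$. In the last case, $R\in V_N$ and $\eta$ are fixed, $\deg\eta\leq\tilde m$, and $Q'\in V'_{N-\tilde m}$ is the new variable.
\item If $F(Q,x,t)$ is $m$-ruled, squarefree, and of positive degree in $t$, then $E=\Res_t(F,\partial F/\partial t)$ is non-zero and $2m$-ruled.
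\end{enumerate}
\end{lemma}

\begin{proof}
Products and constants are immediate, and the last substitution is covered by~\eqref{eq:incl}. For a divisor $G$ of $F$, it suffices to consider zeros of $G$ that lie on only one irreducible component of $\{F=0\}$. The affine space given by a witness is irreducible and contains this zero. So it lies in that component, and hence in $\{G=0\}$.

For the second item, $E\neq0$ since $F$ is squarefree. Let $l(Q,x)$ be the leading coefficient of $F$, which divides $E$. The polynomial $t^{\deg_tF}F(Q,x,1/t)$ is not divisible by $t$. So its zeros with $t\neq0$ are dense among its zeros, and it is $m$-ruled. Setting $t=0$ shows that $l$ is $m$-ruled. This provides witnesses for the zeros of $E$ with $l=0$.

At any other zero $(Q,x)$ of $E$, the polynomial $F(Q,x,\cdot)$ has a multiple root $t$. Take $(Q_i,x_i)\to(Q,x)$ with $E(Q_i,x_i)\neq0$. Then $F(Q_i,x_i,\cdot)$ has two distinct roots that tend to $t$. Let $\omega_i$ and $\eta_i$ be normalized witnesses for them. Passing to a subsequence, they converge to some $\omega$ and $\eta$. For every $Q'$ of degree at most $N-2m$, by~\eqref{eq:incl}, the polynomial $F(Q_i+(\omega_i\eta_i)*Q',x_i,\cdot)$ vanishes at both roots. In the limit, $F(Q+(\omega\eta)*Q',x,\cdot)$ and its derivative vanish at $t$. So $\omega\eta$ is a witness for $E$.
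\end{proof}

We call a real analytic function $\xi$ on an open ball $B\subseteq V_N$ \emph{$m$-local} iff for every $Q\in B$ there is a real $\omega\neq0$ of degree at most $m$ such that the differential $D\xi(Q)$ vanishes on $\omega*V'_{N-m}$.

\begin{lemma}
\label{lem:local}
Let $G(Q,t)$ be $m$-ruled. Let $\xi$ be analytic on $B$, and let $\xi(Q)$ be a root of $G(Q,\cdot)$ of the same finite multiplicity $\mu\geq1$ for all $Q\in B$. Then $\xi$ is $m$-local.
\end{lemma}

\begin{proof}
Near $(Q,\xi(Q))$, the polynomial $G$ is $(t-\xi)^\mu$ times a non-vanishing analytic function. This remains true in a complex neighborhood. Let $\omega$ be a witness for this zero. Then the holomorphic extension of $\xi$ is locally constant in the directions $\omega*Q'$, and so $D\xi(Q)(\omega*Q')=0$ for all real $Q'$. Since $D\xi(Q)$ is real, the same holds for the real and the imaginary part of $\omega$. One of them is non-zero.
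\end{proof}

\subsection{Freezing Local Functions}

The number of sections will grow with $N$, so we cannot freeze all of them. The next lemma freezes two, and lets a continuous function $\tau$ select the pair.

\begin{lemma}
\label{lem:freeze}
Fix a shape, $T$, $m$, $k$, and $N\geq6dm$. There is a constant $C$ with the following property. Let $B\subseteq V_N$ be the open ball of radius $\rho$ around $0$. Let $\xi_1,\dots,\xi_r$, $r\geq2$, be $m$-local on $B$, and let $\tau:B\to[1,r]$ be continuous. Let $Y$ be a tuple with $\delta:=C\|Y\|_{k+9dm}\leq\rho/4$. Then there are $R\in V_N$, a real $\omega$ of degree at most $4m$, a tuple $Y'$, and an index $i<r$ such that
\begin{itemize}
\item $Y=R+\omega*Y'$, $|R|\leq\delta$, and $\|Y'\|_k\leq\delta$,
\item $|\omega*Q'|\leq C|Q'|$ for all $Q'\in V'_{N-4m}$,
\item $i\leq\tau(R)\leq i+1$, and
\item $\xi_i$ and $\xi_{i+1}$ are constant on $B\cap(R+\omega*V'_{N-4m})$.
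\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: Analytic choice of directions.} Let $\xi$ be one of the $\xi_i$. The vanishing of $D\xi(Q)$ on $\omega*V'_{N-m}$ is a homogeneous linear system in the $m+1$ coefficients of $\omega$. Its entries are analytic in $Q$, and it has a non-trivial solution for every $Q$. So its rank over the fraction field of the ring of analytic functions on $B$ is at most $m$. Clearing denominators gives an analytic solution $\omega=g(Q)$ that is not identically zero.

\emph{Step 2: From directions to affine spaces.} For $Q'\in V'_{N-2m}$, by~\eqref{eq:incl}, we have $D\xi(Q)(g(Q)^2*Q')=0$ for all $Q$. Differentiate this in a direction $W$. With $H$ denoting the Hessian of $\xi$, we get
\[
\langle H(Q)W,\;g(Q)^2*Q'\rangle+2\,D\xi(Q)\bigl((g(Q)\,\partial_Wg(Q))*Q'\bigr)=0.
\]
The second summand vanishes by~\eqref{eq:incl}. So $v:=g(Q)^2*Q'$ lies in $\ker H(Q)$.

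Suppose that $H$ attains its largest rank at $Q$. By the constant rank theorem, $\nabla\xi$ maps a neighborhood of $Q$ onto a submanifold $\mathcal M$. At each point $\tilde Q$ of the fiber through $Q$, the tangent space of the fiber is $\ker H(\tilde Q)=(\operatorname{im}H(\tilde Q))^\perp$. This is the normal space of $\mathcal M$ at $\nabla\xi(Q)$, which does not depend on $\tilde Q$. So the fiber coincides with $Q+\ker H(Q)$ near $Q$. Hence $D\xi(Q+sv)(v)=D\xi(Q)(v)=0$ for small $s$. Since $\xi$ is analytic and $B$ is convex,
\begin{equation}
\label{eq:const}
\xi\text{ is constant on }B\cap(Q+g(Q)^2*V'_{N-2m}).
\end{equation}
This holds for all $Q$ in a dense open subset of $B$. We write $g_i$ for the map $g$ belonging to $\xi_i$.

\emph{Step 3: Removing the zeros of $g_i$.} We use principalization of real analytic ideals~\cite[Theorem~1.10]{BM}: over a relatively compact open set, a non-zero coherent ideal becomes locally principal after finitely many blow-ups with smooth, nowhere dense centers. Apply this, over the ball $\tilde B$ of radius $\rho/2$, to the product of the $r$ ideals generated by the coefficients of $g_1,\dots,g_r$. We get a manifold $M$ and a proper analytic map $\pi:M\to\tilde B$ that is a diffeomorphism over a dense open set with dense preimage.

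In a local domain, the factors of a non-zero principal ideal are principal. So, locally, $g_i\circ\pi$ is a scalar function times a map without zeros. Hence $(g_i^2/|g_i|^2)\circ\pi$ extends to a continuous map $\omega_i$ from $M$ to the compact set $\{g^2\mid\deg g\leq m,\ |g|=1\}$. By~\eqref{eq:const} and continuity, for every $y\in M$,
\begin{equation}
\label{eq:const2}
\xi_i\text{ is constant on }B\cap(\pi(y)+\omega_i(y)*V'_{N-2m}).
\end{equation}

\emph{Step 4: A fixed point.} Put $\omega_0=\omega_{r+1}=1$ and $\Omega_i=\omega_{i-1}\omega_i\omega_{i+1}$. These polynomials have degree at most $6m$, and their norms lie between two positive constants that depend only on $m$. Divide $Y$ by them using Lemma~\ref{lem:div}, noting that $6dm+d+2\leq9dm$. Define the continuous map
\[
\Phi(y):=\sum_{i=1}^r\theta_i(y)\,R_{\Omega_i(y)},\qquad\theta_i(y):=\max\{0,\,1-|\tau(\pi(y))-i|\}.
\]
This is a convex combination. So $|\Phi|\leq\delta\leq\rho/4$ for a suitable $C$ that does not depend on $r$, $\rho$, $\tau$ or the $\xi_i$.

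For $s\in[0,1]$, all points where $|\pi-s\Phi|\leq\rho/8$ lie in the compact set $\{|\pi|\leq3\rho/8\}$. Hence $\pi-\Phi$ and $\pi$ have the same degree modulo $2$ at the origin. This degree is $1$, because $\pi$ is a diffeomorphism over a dense open set. So there is a $y\in M$ with $\pi(y)=\Phi(y)=:R$.

Choose $i<r$ with $i\leq\tau(R)\leq i+1$. At this $y$, only $\theta_i$ and $\theta_{i+1}$ can be non-zero. Both $\Omega_i$ and $\Omega_{i+1}$ are multiples of $\omega:=\omega_i\omega_{i+1}$. Thus $Y=R+\omega*Y'$ with
\[
Y'_{\nu l}=\theta_i\,\omega_{i-1}(z_l)\,(Y'_{\Omega_i})_{\nu l}+\theta_{i+1}\,\omega_{i+2}(z_l)\,(Y'_{\Omega_{i+1}})_{\nu l}.
\]
The bounds follow from Lemma~\ref{lem:div} and the boundedness of the $\omega_j$. The last item follows from~\eqref{eq:incl} and~\eqref{eq:const2}.
\end{proof}

\subsection{From Polynomials to Smooth Functions}

We recall Lazard's method. The \emph{valuation} of a non-zero polynomial at a point is the lexicographically least exponent in its Taylor expansion there. Given $F(x,t)\neq0$ and a point $\alpha$, expand $F$ in powers of $x-\alpha$. The \emph{Lazard evaluation} $F_\alpha(t)$ is the non-zero coefficient with lexicographically least exponent. We need two results of~\cite{MPP}, which hold for real coefficients.
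\begin{itemize}
\item[(L1)] On a connected set, a product has constant valuation iff each factor has~\cite[Proposition~3.4]{MPP}.
\item[(L2)] Let $F=t\,f(x,t)$, where $f$ has positive degree in $t$. Let $S$ be a connected analytic submanifold of the $x$-space. Assume that the discriminant, the leading coefficient and the constant coefficient of $f$ are non-zero polynomials with constant valuation on $S$. Then the exponent defining $F_\alpha$ is the same for all $\alpha\in S$. The real roots of $F_\alpha$ are given by finitely many analytic functions on $S$, with disjoint graphs and constant multiplicities. Moreover, $F$ has constant valuation on each graph (\emph{section}) and on each region between them (\emph{sector})~\cite[Theorem~5.1]{MPP}.
\end{itemize}

Now we return to Theorem~\ref{thm:transfer}, with $m$ again denoting the number determined by $\phi$.

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
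Bring $\phi$ into prenex form, with quantified variables $x_1,\dots,x_n$ rescaled to $[0,1]$. This changes none of $n$, $d$, $m$. Let $\phi_j(x_1,\dots,x_j)$ be the result of deleting the first $j$ quantifiers.

Given values for the scalar and function variables, their \emph{query polynomial} is the product of $\prod_{i=1}^e(z-w_i)^{s+1}$ over all occurrences of app-terms~\eqref{eq:app}, where $w_i$ is the value of $t_i$. It has degree $m$. If $\omega$ is the query polynomial, then adding a tuple $\omega*Z$ to the function variables does not change the value of any term. This follows by induction on terms, since all derivatives of order at most $s$ of $\omega(z_i)Z_{\nu i}$ vanish at $(w_1,\dots,w_e)$.

\emph{Projection.} On $V_N\times\RR^n$, each atomic formula is a sign condition on a polynomial. The preceding observation also holds for complex values, so these polynomials are $m$-ruled. Let $E_n$ be the product of the non-zero ones. For $j=n,\dots,1$, let $F_j$ be the squarefree part of $x_j(x_j-1)E_j$, and let $E_{j-1}=\Res_{x_j}(F_j,\partial F_j/\partial x_j)$. Let $F_0=E_0$. By Lemma~\ref{lem:ruled}, $F_j$ is non-zero and $m_j$-ruled, where
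\[
m_j:=2^{n-j}m.
\]
If $F_0(P)\neq0$, then none of the polynomials $F_j(P,\cdot)$ is zero, since the leading coefficient of $F_j$ divides $E_{j-1}$.

A \emph{$j$-cell} is a connected analytic submanifold of $V_N\times\RR^j$ that lies in $V_N\times[0,1]^j$ and on which $F_j$ has constant valuation. For $F_j=x_jf$, the three polynomials named in (L2) divide $E_{j-1}$. So, by (L1), we can apply (L2) over every $(j-1)$-cell $S$. The constants $0$ and $1$ are among the root functions. Hence the sections and sectors partition $S\times[0,1]$ into $j$-cells, each of which projects onto $S$. We call them the \emph{cells over $S$}.

By (L1) and connectedness, the atomic formulas have constant truth values on every $n$-cell. By downward induction, $\phi_j$ has a constant truth value on every $j$-cell.

\emph{Constants.} Let $F_0(P_0)\neq0$. Evaluate the terms of $\phi$ for $P_0$ and $x\in[0,1]^n$, allowing an additive error of at most $1$ in every app-term. Let $T>0$ bound the absolute values of all results. By induction on terms, if $\|X-P_0\|_m\leq1$, then $\phi$ evaluates $X$ only on the cubes. Put
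\[
N_0=N,\quad N_j=N_{j-1}-4m_j,\qquad k_n=4dm,\quad k_{j-1}=k_j+9dm_j.
\]
Since $m_1+\dots+m_n=(2^n-1)m$, we have $N_j\geq6dm2^n$ and $m\leq k_0\leq k(\phi)$.

Let $W_j$ be the space of polynomial tuples of degree at most $N_j$ of the $j$-fold derived shape. Let $C_j$ be the constant of Lemma~\ref{lem:freeze} for $W_{j-1}$, $m_j$ and $k_j$. Let $B_j\subseteq W_j$ be the open ball of radius $\rho_j$ around $0$, where $\rho_0$ is so small that $F_0$ has no zero in $P_0+B_0$, and $\rho_j=\rho_{j-1}/(2C_j)$. Choose $\varepsilon_n>0$ such that, for $\|Y\|_{k_n}\leq\varepsilon_n$ and divisors of degree $m$, the remainders of Lemma~\ref{lem:div} lie in $B_n$. Put $\varepsilon_{j-1}=\min\{\varepsilon_j,\rho_{j-1}/4\}/C_j$ and $\varepsilon=\min\{1,\varepsilon_0\}$.

\emph{Positions.} Fix a smooth $X$ with $\|X-P_0\|_{k(\phi)}<\varepsilon$. A \emph{position of level $j$} consists of a point $a\in[0,1]^j$, a tuple $Y$ of the $j$-fold derived shape, and a map
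\[
\iota(Z)=P_0+R_1+\eta_1*(R_2+\eta_2*(\cdots(R_j+\eta_j*Z)\cdots))
\]
with $R_i\in W_{i-1}$ and $\deg\eta_i\leq4m_i$. For $j=0$, this means $\iota(Z)=P_0+Z$. We require that
\begin{itemize}
\item $X=\iota(Y)$ on the cubes, and $\|Y\|_{k_j}\leq\varepsilon_j$,
\item $\iota(B_j)\subseteq P_0+B_0$, and $S:=\iota(B_j)\times\{a\}$ is a $j$-cell.
\end{itemize}
Note that $S$ is always a connected analytic submanifold, being an affine image of an open ball. We claim that in every position, \emph{$X$ satisfies $\phi_j(a)$ iff $\phi_j$ is true on $S$}. For the position of level $0$ with $Y=X-P_0$, this is the theorem. We prove the claim by downward induction.

For $j=n$, let $\omega$ be the query polynomial of $a$ and $X$. Write $Y=R+\omega*Y'$ with $R\in B_n$. By the smooth version of~\eqref{eq:incl}, $X-\iota(R)$ has the form $\omega*Z$ on the cubes. So all terms have the same value for $X$ as for $\iota(R)$, and $(\iota(R),a)\in S$.

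Now assume the claim for level $j$, and consider a position of level $j-1$. Composing the root functions over $S$ with $\iota$, and keeping those with values in $[0,1]$, gives analytic functions $0=\xi_1<\dots<\xi_r=1$ on $B_{j-1}$.

These functions are $m_j$-local. Indeed, $F_j(\iota(Q),\cdot)\neq0$ for $Q\in B_{j-1}$. So the Lazard evaluation of $F_j$ at $(\iota(Q),a)$ is the coefficient $G(Q,t)$ of a monomial $(x-a)^v$ in $F_j(\iota(Q),x,t)$, and by (L2), $v$ does not depend on $Q$. The coefficients with smaller exponents vanish on $B_{j-1}$, and hence identically. Thus $G$ results from $F_j(\iota(Q),x,t)$ by dividing by $(x_i-a_i)^{v_i}$ and substituting $a_i$ for $x_i$, successively for $i=1,\dots,j-1$. By Lemma~\ref{lem:ruled}, $G$ is $m_j$-ruled, and Lemma~\ref{lem:local} applies.

For a continuous $\tau:B_{j-1}\to[1,r]$, let $R,\omega,Y',i$ be given by Lemma~\ref{lem:freeze}, and put $\iota'(Z)=\iota(R+\omega*Z)$. By the choice of the constants, $X=\iota'(Y')$, $\|Y'\|_{k_j}\leq\varepsilon_j$, and $R+\omega*B_j\subseteq B_{j-1}$. On the latter set, $\xi_i$ and $\xi_{i+1}$ are constant. So for every $t\in[\xi_i(R),\xi_{i+1}(R)]$, the set $\iota'(B_j)\times\{(a,t)\}$ lies in a single cell over $S$, and $((a,t),Y',\iota')$ is a position of level $j$. By the induction hypothesis, $X$ satisfies $\phi_j(a,t)$ iff $\phi_j$ is true on that cell. We use this in two ways:
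\begin{itemize}
\item Every cell over $S$ arises for some $t$. To see this, take $\tau$ to be the constant $i+\frac12$, and let $t$ be $\xi_i(R)$, $\xi_{i+1}(R)$, or their average.
\item Every $t\in[0,1]$ arises. To see this, let $\tau(Q)$ be the value at $t$ of the piecewise linear function that maps $\xi_l(Q)$ to $l$, for $l=1,\dots,r$. Then $i\leq\tau(R)\leq i+1$ means $\xi_i(R)\leq t\leq\xi_{i+1}(R)$.
\end{itemize}
Hence, for $X$, the set of truth values of $\phi_j(a,t)$, $t\in[0,1]$, is the set of truth values of $\phi_j$ on the cells over $S$. The same holds for every polynomial tuple in $\iota(B_{j-1})$. This proves the claim for $\phi_{j-1}$, whichever quantifier binds $x_j$.
\end{proof}

\section{Checking Robustness}
\label{sec:check}

Let $\kappa$ assign a non-negative integer to every bounded formula. Let $\mathrm{ROB}_\kappa$ be the set of bounded formulas $\phi$ that are robustly satisfiable of order $\kappa(\phi)$.

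\begin{theorem}
\label{thm:check}
\begin{enumerate}
\item Let $\kappa$ be computable, with $\kappa(\phi)\leq p(\ell)\,c^n$ for a polynomial $p$ and a constant $c\in[1,2)$. Then $\mathrm{ROB}_\kappa$ is many-one equivalent to the set of true sentences of second-order arithmetic. In particular, this holds for every constant $\kappa$. Hardness already holds for simple formulas.
\item If $\kappa(\phi)\geq10\ell^32^n$ for all $\phi$, then $\mathrm{ROB}_\kappa$ is the set of all robustly satisfiable bounded formulas. It is many-one equivalent to the halting problem.
\end{enumerate}
\end{theorem}

\subsection{Below the Threshold}

\begin{proof}[Proof of Theorem~\ref{thm:check}, first item]
A smooth function can be coded by the values of its derivatives at rational points. With this coding, the definition of robust satisfiability of order $\kappa(\phi)$ translates effectively into a sentence of second-order arithmetic.

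For the converse, we use the standard fact that second-order arithmetic reduces to the first-order theory of $(\RR,+,\times,<,\NN)$, where $\NN=\{1,2,\dots\}$, by coding sets in digit expansions. Let $\theta$ be a sentence in this language. For $\delta\in[0,1]$, let $\mathcal N_\delta$ be the set of all $y\geq1$ such that $\delta/y$ is a boundary point, relative to $[0,1]$, of $\{x\in[0,1]\mid\Pos_h(x)\}$. Let $\mathit{Int}(\delta)$ state that
\[
\mathcal N_\delta\cap[1,2)=\{1\}\quad\text{and}\quad\forall y\geq1\;.\;y\in\mathcal N_\delta\Leftrightarrow y+1\in\mathcal N_\delta.
\]
This holds iff $\mathcal N_\delta=\NN$. Let $\theta_\delta$ be $\theta$ with $\NN$ replaced by $\mathcal N_\delta$, and consider
\begin{equation}
\label{eq:theta}
\forall\delta\in[0,1]\;.\;\mathit{Int}(\delta)\Rightarrow\theta_\delta.
\end{equation}

If $\theta$ is true, then~\eqref{eq:theta} holds for every $X$, and so it is robustly satisfiable of every order. Let $\theta$ be false. Apply Lemma~\ref{lem:perturb} with $L=2^h-1$ and $g(s)=e^{-1/s^2}\sin(\pi/s)$, $g(0)=0$. The zeros of $g$ in $(0,2]$ are the points $1/i$, $i\in\NN$, and $g$ changes sign at each of them. So, by~\eqref{eq:pos}, the resulting $X$ and $\delta$ give $\mathcal N_\delta=\NN$, and $X$ violates~\eqref{eq:theta}. Hence~\eqref{eq:theta} is not robustly satisfiable of any order less than $2^h-1$.

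It remains to write~\eqref{eq:theta} with only one copy of $\gamma_h$. Treat $A_h$ as a function symbol, and bring~\eqref{eq:theta} into prenex form. The result does not depend on $h$. Its matrix $\chi$ contains terms $A_h(x_i,r_i)$, $i=1,\dots,s$, where the variables $x_i,r_i$ range over $[0,1]$. Let $\tilde\chi$ result from replacing these terms by new variables $y_i$. Then $\chi$ is equivalent to
\[
\exists y_1,\dots,y_s\;.\;\tilde\chi\wedge\forall x,r\in[0,1]\;\forall y\;.\;\Bigl[\bigvee_i(x,r,y)=(x_i,r_i,y_i)\Bigr]\Rightarrow\gamma_h(x,r,y).
\]
Making all quantifiers bounded gives a simple formula $\phi_{\theta,h}$. For fixed $\theta$ and $b$, it has $(1+3/b)h+O(1)$ quantifiers and length $O(h)$.

Fix $b$ with $c^{1+3/b}<2$. Then $\kappa(\phi_{\theta,h})<2^h-1$ for all large multiples $h$ of $b$, and we can find such an $h$ by search. For this $h$, we have $\phi_{\theta,h}\in\mathrm{ROB}_\kappa$ iff $\theta$ is true.
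\end{proof}

\subsection{Above the Threshold}

For a given $N$, the second condition of Corollary~\ref{cor:upper} is a sentence in the language of real closed fields, with variables for the coefficients of the polynomials. So it is decidable~\cite{Tarski}, which gives Algorithm~\ref{alg:robust}.

\begin{algorithm}[htb]
\caption{Checking Robust Satisfiability}
\label{alg:robust}
\DontPrintSemicolon
\KwIn{bounded formula $\phi$ of length $\ell$ with $n$ quantifiers}
$N\leftarrow10\ell^32^n$\;
\While{for all values of the free scalar variables, $\{P\in V_N\mid P\models\phi\}$ has empty interior}{$N\leftarrow N+1$\;}
\Return{``robustly satisfiable''}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:check}, second item]
By Corollary~\ref{cor:upper}, $\mathrm{ROB}_\kappa$ consists of all robustly satisfiable bounded formulas, and Algorithm~\ref{alg:robust} terminates exactly for them.

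For hardness, we reduce from the question whether an integer polynomial $p$ has a zero in $\NN_0^s$, which is many-one equivalent to the halting problem~\cite{Mat}. Let $\phi_p$ state that there are $w,\eta,t_1,\dots,t_s\in[0,1]$ with $w>0$, $X(t_1)>0,\dots,X(t_s)>0$, and
\begin{align}
&\forall t\in[0,1]\;.\;X(t)>0\Rightarrow\bigl[t\leq\eta\vee(t\geq w\wedge X(t-w)>0)\bigr],\label{eq:down}\\
&\forall v\in[0,1]^s\;.\;\textstyle\bigwedge_i|v_i-t_i|\leq\eta\Rightarrow|p(v/w)|<1.\label{eq:near}
\end{align}
After removing absolute values and denominators, this is a bounded formula. If it is satisfiable, then~\eqref{eq:down} gives $y\in\NN_0^s$ with $0\leq t_i-wy_i\leq\eta$. By~\eqref{eq:near}, $|p(y)|<1$, and so $p(y)=0$.

Conversely, let $p(y)=0$. Put $w=1/(1+\max_iy_i)$ and $t_i=wy_i+\eta/2$, where $\eta\in(0,w)$ is so small that~\eqref{eq:near} holds. Let $f$ be smooth and $w$-periodic, with $f(\eta/2)=2$ and $f\leq-1$ on $[\eta,w]$. Let $X$ differ from $f(t)-t$ by less than $w/2$ on $[0,1]$. Then $X(t_i)>0$, $X<0$ on $[\eta,w]$, and $X(t-w)>X(t)$ for $t\in[w,1]$. So $X$ satisfies $\phi_p$, which is therefore robustly satisfiable of order $0$.
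\end{proof}

The existence of a polynomial solution of a given degree is decidable. So the reduction also shows:

\begin{corollary}
No computable function of $\phi$ bounds the least degree of a polynomial solution for all bounded formulas $\phi$ of order $0$.
\end{corollary}

\section{Discussion}
\label{sec:disc}

It is tempting to measure robustness by the highest derivative that a formula mentions. Theorem~\ref{thm:lower} shows that this can be too low by an exponential amount. Moreover, the first item of Theorem~\ref{thm:check} applies to this choice, and so the resulting condition lies beyond the whole analytical hierarchy. This difficulty comes from prescribing the order. Whether $\theta$ is true or not, the hard formula $\phi_{\theta,h}$ is robustly satisfiable of order $L=2^h-1$, since all sets $\mathcal N_\delta$ are empty if $X^{(L)}>0$ on $[0,1]$. Leaving the order open gives a termination criterion for the algorithm of~\cite{Ratschan} that covers more formulas and can itself be certified.

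The bounds on the quantifiers cannot be dropped from the second item of Theorem~\ref{thm:check}. In~\eqref{eq:theta}, let $\delta$ range over $\RR$, and use $\mathcal N_\delta=\{y\geq1\mid X(\delta+y)=0\}$. Every smooth function can be changed, outside any given compact set, into one that eventually equals $\sin\pi z$. So the resulting unbounded formula is robustly satisfiable, of any order, iff $\theta$ is true.

The lower bounds remain valid if transcendental function symbols are added to the language. The proof of the upper bound uses the fact that the atomic formulas become algebraic on $V_N$, and we make no claim about this case.

\section{Conclusion}
\label{sec:concl}

For bounded formulas about smooth functions without transcendental function symbols, the order needed for robust satisfiability grows like $2^n$ in the number $n$ of quantifiers, up to a factor polynomial in the length. At this order, robustness is semi-decidable. For computable orders with any smaller base, it is as hard as second-order arithmetic. It remains open how the order grows if the number of quantifier alternations is fixed, as it is in most formulas describing certificates for dynamical systems.

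\end{document}
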